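# Blind Identification of Multi-Input Channels in Unknown Colored Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complex FIR channel with $m$ inputs and $p>m$ outputs is driven by an unknown persistently exciting signal of bounded power. The observation noise is independent of the input, has zero mean and bounded fourth moments, and is $q$-dependent. Its spatial and temporal correlations are unknown. An algebraic condition is shown to be necessary and sufficient for the channel and all nearby channels to be identifiable, up to a filter on the inputs, among channels of any order with at most $m$ inputs. A generic channel of order $L\ge1$ is identifiable if and only if $2q(p-m)<(p-2m)(L-1)$. A recursive algorithm, which uses only $q$ and a bound on the channel degree, converges a.s. at rate $\log k/\sqrt k$ from every initial value throughout this generic range. It does so for every channel meeting the condition when $q=0$ or $m=1$. For the other channels meeting the condition, the same rate is obtained with a global search.

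**Key words:** Blind identification, colored noise, identifiability, recursive algorithm, operator scaling, strong consistency.

## 1. Introduction

The classical methods of blind channel identification ([10,15]) are designed for noise that is absent or whose covariance is known up to a scalar. The same is true of their recursive counterparts. The algorithm of [3] needs the noise variance. Fang and Chen [5] removed this need for a single $\phi$-mixing input, but their noise must still be white, with independent components of equal variance. They asked for a treatment of multidimensional inputs and for weaker conditions on the input and the noise.

Some knowledge about the noise is indispensable, since with arbitrary unknown spectra the system is in general not unique ([7]). White noise with unknown spatial covariance is treated in [1] for one input. The closest work is [9], which uses rational subspaces to prove identifiability for several inputs in such noise, and our white-noise case overlaps with it. For noise of finite memory, a standard device is to discard the contaminated correlation lags (see [12]). To our knowledge, it has not been determined which channels can be identified in such noise, or how long its memory may be.

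This paper answers both questions for $q$-dependent noise and persistently exciting inputs, which may be deterministic or nonstationary. Let $\mathcal H$ be the space of rational vectors spanned by the columns of the channel. We prove that the channel and all its small perturbations are identifiable exactly when
$$
2\dim(\mathcal H\cap\mathcal V)<\dim\mathcal V
$$
for every nonzero rational subspace $\mathcal V$ of degree at most $q\dim\mathcal V$. Here the competing channels may have any order but no more inputs. For generic channels of order $L\ge 1$, with $m$ inputs and $p$ sensors, the condition becomes
$$
2q(p-m)<(p-2m)(L-1). \tag{1}
$$
Thus $2m$ sensors never suffice, whereas with $2m+1$ sensors the admissible noise memory grows linearly with the channel order. For one input and three sensors the exact range is $q<(L-1)/4$.

The main difficulty in constructing an estimator is that the noise covariance solves a rank minimization problem. We overcome it by regarding the graph of this covariance as a subspace to be recovered, and by a scaling recursion which contracts onto this subspace from every initial value. The recursion succeeds for generic channels in the whole range (1), and for all channels meeting the condition when $q=0$ or $m=1$.

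The recursion is a regularized form of Tyler's iteration [13] and of operator scaling [8]. The use of such scalings for subspace recovery comes from [4,16]. The fraction one half has a static ancestor in factor analysis ([2,11]).

The algorithm is defined in Section 2. Section 3 contains the conditions and lemmas, and Section 4 the three theorems. Section 5 gives some remarks, and a genericity lemma is proved in the Appendix.

## 2. Recursive Algorithm for Blind Identification

Let the observations be
$$
y_t=x_t+\xi_t,\qquad x_t=\sum_{i=0}^{L}H_is_{t-i},\qquad t\ge1,
$$
where $s_t\in\mathbb C^m$, $y_t\in\mathbb C^p$ and $1\le m<p$. The matrix $H(z)=\sum_iH_iz^i$ has rank $m$ over the field $\mathbb C(z)$. Any nonsingular right polynomial factor of $H$ can be absorbed into the unknown input. Hence the object to be estimated is the *channel space* $\mathcal H\subset\mathbb C(z)^p$ spanned by the columns of $H$.

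We recall some facts from [6]. An $r$-dimensional subspace $\mathcal V\subset\mathbb C(z)^p$ has a minimal polynomial basis, with degrees $d_1\le\dots\le d_r$. The ordered degrees of any polynomial basis are at least these. A minimal basis has full rank at every $z$ and has a polynomial left inverse. The number $\deg\mathcal V=\sum d_i$ is the largest degree of its $r\times r$ minors. The space $\mathcal V^\circ$ of rows annihilating $\mathcal V$ has minimal degrees $\mu_1\le\dots\le\mu_{p-r}$, and $\sum\mu_i=\deg\mathcal V$. The space $\mathcal V_{<n}$ of polynomial vectors in $\mathcal V$ of degree less than $n$ has complex dimension
$$
\dim\mathcal V_{<n}=\sum_i\max(n-d_i,0). \tag{2}
$$

We identify a window $(x_0,\dots,x_{n-1})\in\mathbb C^{pn}$ with $x(z)=\sum x_iz^i$. A polynomial row $v$ of degree less than $n$ acts on it by taking the coefficient of $z^{n-1}$ in $vx$. Let $T_n(H)$ be the $pn\times m(n+L)$ Sylvester matrix, which maps $n+L$ consecutive inputs to $n$ outputs. For a polynomial basis $V$ of $\mathcal V$, let $S_n(\mathcal V)$ be the range of $T_n(V)$. Its annihilator is $\mathcal V^\circ_{<n}$. Hence it does not depend on the basis, it contains $\mathcal V_{<n}$, and
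$$
\dim S_n(\mathcal V)=nr+\sum_i\min(n,\mu_i)\le nr+\deg\mathcal V. \tag{3}
$$

The algorithm uses a bound $q\ge0$ on the noise memory and an integer $d\ge\max(1,\deg\mathcal H)$. Note that $\deg\mathcal H\le mL$. It uses neither $m$ nor $L$. Put
$$
n=5p(d+q)^2,\qquad \varepsilon_k=k^{-1/2}\log^{2/3}(k+1),\qquad \tau_k=k^{-1/2}\log(k+1).
$$
Let $Y_k$ be the column formed by $y_k,\dots,y_{k+n-1}$, and update
$$
R_k=R_{k-1}+k^{-1}(Y_kY_k^*-R_{k-1}). \tag{4}
$$
Let $\mathcal B$ be the real space of Hermitian block Toeplitz matrices $(\Delta_{i-j})_{0\le i,j<n}$ with $p\times p$ blocks and $\Delta_j=0$ for $|j|>q$.

For each $b=1,\dots,d$ we run the following recursion. Set
$$
a=b+2q,\qquad N=n-a+1,\qquad \lambda=N/(2b+2q).
$$
For $0\le t<N$, let the matrix $E_t$ select positions $t,\dots,t+a-1$ of a window, and let $D_t$ select the middle $b$ of these positions. For $B\in\mathcal B$ we have
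$$
D_tB=\beta(B)E_t, \tag{5}
$$
where $\beta(B)=(\Delta_{i+q-j})_{0\le i<b,\,0\le j<a}$ does not depend on $t$ and determines $B$. Starting from any $\Gamma_0\succ0$, define
$$
\Psi_{t,k}=\begin{pmatrix}E_t\\ D_tR_k\end{pmatrix},\qquad
G_k=\Big(I+\sum_{t<N}\Psi_{t,k}^*\Gamma_{k-1}^{-1}\Psi_{t,k}\Big)^{-1}, \tag{6}
$$
$$
\Gamma_k=\lambda^{-1}\sum_{t<N}\Psi_{t,k}G_k\Psi_{t,k}^*+\varepsilon_k^2I. \tag{7}
$$
Partition $\Gamma_k$ according to the two block rows of $\Psi_{t,k}$. Let $\hat B_k^{(b)}$ be the $B\in\mathcal B$ for which $\beta(B)$ is nearest to $\Gamma_k^{21}(\Gamma_k^{11})^{-1}$ in Frobenius norm.

The *candidates* at time $k$ are those of $0,\hat B_k^{(1)},\dots,\hat B_k^{(d)}$ whose operator norm is at most $\|R_k\|+1$. Let $\hat B_k$ be a candidate for which $R_k-\hat B_k$ has the fewest eigenvalues outside $[-\tau_k,\tau_k]$. Let $\Pi_k$ be the spectral projector of $R_k-\hat B_k$ for this interval.

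Finally, for $0\le l\le d$, let $J_l$ map a polynomial vector $g$ of degree at most $l$ to the window $z^dg$. The estimate is
$$
Q_{k,l}=\text{the spectral projector of }J_l^*\Pi_kJ_l\text{ for }[0,\sqrt{\tau_k}\,]. \tag{8}
$$
The memory and the arithmetic per observation are polynomial in $p,d,q$ and independent of $k$. We also consider a *search version*, in which every $B\in\mathcal B$ with $\|B\|\le\|R_k\|+1$ is a candidate.

The target of (8) is the orthogonal projector $Q_l$ onto $\mathcal H_{<l+1}$. The range of $Q_d$ spans $\mathcal H$, and by (2) the ranks of the $Q_l$ give $m$ and the minimal degrees. If $H$ is a minimal basis with all degrees equal to $L$, then $Q_L$ determines $H$ up to a constant $m\times m$ factor. For $m=1$ this is the scaling ambiguity of [5].

## 3. Auxiliary Lemmas

The following conditions will be used.

A1) Almost surely, $\limsup_k k^{-1}\sum_{t\le k}\|s_t\|^2<\infty$, and for every $l$
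$$
\liminf_k\lambda_{\min}\Big(k^{-1}\sum_{t\le k}\bar s_t\bar s_t^*\Big)>0,
$$
where $\bar s_t$ is the column formed by $s_t,\dots,s_{t+l}$.

A2) The noise is independent of the input, $E\xi_t=0$ and $\sup_tE\|\xi_t\|^4<\infty$. For every $k$, the families $\{\xi_t,\ t\le k\}$ and $\{\xi_t,\ t>k+q\}$ are independent.

A3) Every nonzero subspace $\mathcal V\subset\mathbb C(z)^p$ with $\deg\mathcal V\le q\dim\mathcal V$ satisfies $2\dim(\mathcal H\cap\mathcal V)<\dim\mathcal V$.

A4) There is an integer $b\ge1$ such that $\dim S_b(\mathcal K)>2(b+q)\dim\mathcal K$ for every nonzero subspace $\mathcal K\subset\mathcal H$.

Neither the input nor the noise need be stationary. A *model* is a channel together with an input and a noise satisfying A1) and A2). We call $H$ *identifiable* if no model with channel space $\mathcal H$ gives the same law of $\{y_t\}$ as a model with channel space $\mathcal H'\ne\mathcal H$ and $\dim\mathcal H'\le m$. The bound on $\dim\mathcal H'$ is needed because noise could otherwise be relabeled as additional input.

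We write $S=S_n(\mathcal H)$, and $\Pi$ for the orthogonal projector onto $S^\perp$. For a window $x$ supported in positions $d,\dots,n-1-d$,
$$
x\in S\iff x(z)\in\mathcal H. \tag{9}
$$
Indeed, a row $v$ of a minimal basis of $\mathcal H^\circ$ has degree at most $d$, so every possibly nonzero coefficient of $vx$ is obtained by applying to $x$ a shift of $v$ lying in $\mathcal H^\circ_{<n}$.

LEMMA 1. *A4) implies A3) and $b\le d$. If $q=0$ or $m=1$, then A3) implies A4).*

*Proof.* Let $\dim\mathcal V=r\ge1$ and $\kappa=\dim(\mathcal H\cap\mathcal V)$. By A4) and (3),
$$
2(b+q)\kappa<br+\deg\mathcal V, \tag{10}
$$
the case $\kappa=0$ being trivial. This gives A3). Taking for $\mathcal V$ the span of one vector of a minimal basis of $\mathcal H$ gives $b\le d$.

Now assume A3). If $q=0$, apply it to the rational span of $S_1(\mathcal K)$, which has degree zero and contains $\mathcal K$. This gives A4) with $b=1$.

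If $m=1$, let $\mathcal V$ be the common kernel of the first $p-2$ rows of a minimal basis of $\mathcal H^\circ$. It contains $\mathcal H$, has dimension $2$, and has degree $\deg\mathcal H-\mu_{p-1}$. By A3) this degree exceeds $2q$. Hence $b=\deg\mathcal H-2q-1\ge\mu_{p-1}\ge1$, and (3) gives $\dim S_b(\mathcal H)=b+\deg\mathcal H=2(b+q)+1$. □

LEMMA 2. *Assume A1) and A2), and fix any window length $n$. Almost surely,*
$$
R_k=A_k+B_k+o(\varepsilon_k).
$$
*Here $A_k\succeq0$ has range in $S$, and $c(I-\Pi)\preceq A_k\preceq C(I-\Pi)$ for large $k$, with $c,C>0$ depending on the sample. The matrices $B_k\in\mathcal B$ are bounded, $B_k-B_{k-1}=O(1/k)$, and $\|B_k\|\le\|R_k\|+o(1)$.*

*Proof.* Write $Y_t=X_t+\Xi_t$ for the signal and noise windows, and put $A_k=k^{-1}\sum_{t\le k}X_tX_t^*$. Since $X_t$ is $T_n(H)$ times a window of inputs, the claims on $A_k$ follow from A1).

Let $B_k$ have blocks $\Delta_j=k^{-1}\sum_{t\le k}E\xi_{t+j}\xi_t^*$ for $j\ge0$. It is bounded and has increments $O(1/k)$. It differs by $O(1/k)$ from $k^{-1}\sum_{t\le k}E\,\Xi_t\Xi_t^*\succeq0$.

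Condition on the input. The matrices
$$
X_t\Xi_t^*+\Xi_tX_t^*+\Xi_t\Xi_t^*-E\,\Xi_t\Xi_t^*
$$
have mean zero and variance $O(1+\|X_t\|^2)$. They are independent within each residue class modulo $n+q$. Summation by parts and A1) give $\sum_t(1+\|X_t\|^2)/(t\varepsilon_t)^2<\infty$. By Kolmogorov's convergence theorem and Kronecker's lemma, their partial sums are $o(k\varepsilon_k)$ a.s. The last claim follows because $A_k\succeq0$ and $B_k\succeq-O(1/k)I$. □

The next lemma says that a wrong noise covariance always raises the rank.

LEMMA 3. *Assume A3), and take any $n>4d+6pq$. If $A$ is Hermitian with range $S$ and $0\ne B\in\mathcal B$, then*
$$
\operatorname{rank}(A-B)\ge\dim S+n-4d-6pq,\qquad \Pi B\Pi\ne0.
$$

*Proof.* Let $\mathcal V$ be the range over $\mathbb C(z)$ of the symbol $\Delta(z)=\sum\Delta_jz^j$ of $B$. Put $r=\dim\mathcal V$ and $\kappa=\dim(\mathcal H\cap\mathcal V)$.

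Let $\omega$ be the column of $r\times r$ minors of a minimal basis of $\mathcal V$, and let $\tilde\omega(z)=z^{\deg\mathcal V}\omega(1/\bar z)^*$. Both are nowhere vanishing polynomial vectors of degree $\deg\mathcal V$. Since $\Delta$ is Hermitian on the unit circle, the matrix of $r\times r$ minors of $z^q\Delta$ equals $f\omega\tilde\omega$ for a nonzero rational $f$. This $f$ can have no finite pole. Comparing degrees gives $2\deg\mathcal V\le2qr$, and so $r-2\kappa\ge1$ by A3).

On windows supported in positions $q,\dots,n-1-q$, the matrix $B$ acts as multiplication by $\Delta$. Hence $\operatorname{rank}B\ge r(n-2q)$. Also $\operatorname{ran}B\subset S_n(\mathcal V)$. By (2) and (3), $\mathcal H_{<n}$ has codimension at most $2d$ in $S$, and $\mathcal V_{<n}$ has codimension at most $2qr$ in $S_n(\mathcal V)$. Therefore $i=\dim(S\cap\operatorname{ran}B)$ is at most $n\kappa+2d+2qr$, and
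$$
\operatorname{rank}B-2i\ge n-4d-6pq>0. \tag{11}
$$

Write $A-B=U\Lambda U^*$, where $\Lambda$ is invertible and $U$ consists of a basis of $S$ followed by a basis of $\operatorname{ran}B$. The nullity of $U$ is $i$. Sylvester's inequality gives $\operatorname{rank}(A-B)\ge\dim S+\operatorname{rank}B-2i$, which proves the first claim.

If $\Pi B\Pi=0$, then $\operatorname{rank}B-i=\operatorname{rank}(\Pi B)=\operatorname{rank}(B\Pi)\le i$, contrary to (11). □

LEMMA 4. *Suppose a nonzero $\mathcal V$ has a polynomial basis with all degrees at most $q$, and $2\dim(\mathcal H\cap\mathcal V)\ge\dim\mathcal V$. Then $H$ is not identifiable, even among stationary Gaussian models with exactly $m$ inputs.*

*Proof.* Let the rows of $\Lambda$ be a basis of $\mathcal H^\circ$. We first find $j\ge1$ and a $p\times2j$ matrix $V$ of degree at most $q$ with
$$
\operatorname{rank}V=2j,\qquad \operatorname{rank}\Lambda V=j.
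$$
If $\mathcal V\not\subset\mathcal H$, take $j=\dim\Lambda\mathcal V\le\frac12\dim\mathcal V$. Choose $j$ of the given basis vectors with independent images under $\Lambda$, and any $j$ others. If $\mathcal V\subset\mathcal H$, take one basis vector and one constant vector outside $\mathcal H$.

Let $M$ be a $j\times2j$ minimal basis of the row space of $\Lambda V$. For each $z$, the constant $2j\times j$ matrices $C$ with $\det M(z)C=0$ form a set of real codimension two. The union of these sets over $|z|=1$ is semialgebraic of positive codimension. Hence, after a constant change of basis, $M=(M_1,M_2)$ with $M_1$ invertible on the unit circle.

Split $V=(V_1,V_2)$ accordingly and put $F=M_1^{-1}M_2$. Then $\Lambda V_2=\Lambda V_1F$, and $\Lambda V_1$ has rank $j$. Multiplying $V_2$ by a small constant, we may assume $\|F\|<1$ on the circle. The formulas
$$
X=V_2-V_1F,\qquad X'=V_1-V_2F^*\qquad(|z|=1)
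$$
define rational matrices without poles on the circle. Expansion gives
$$
X(I-F^*F)^{-1}X^*+V_1V_1^*=X'(I-FF^*)^{-1}X'^*+V_2V_2^*. \tag{12}
$$

The $j$ columns of $X$ are independent and lie in $\mathcal H$. Complete them to a basis of $\mathcal H$ by a polynomial matrix $X''$. Since $\Lambda X'=\Lambda V_1(I-FF^*)$ has rank $j$, the matrix $(X',X'')$ spans a space $\mathcal H'\ne\mathcal H$ of dimension $m$.

Add $X''X''^*+I$ to both sides of (12), and move the denominators of $X$ and $X'$ into the input spectra. The two sides become the output spectra of FIR models with channel spaces $\mathcal H$ and $\mathcal H'$. Their input spectra are continuous and positive definite. Their noise spectra $V_1V_1^*+I$ and $V_2V_2^*+I$ are those of moving averages of order at most $q$. Circular Gaussian processes with these spectra satisfy A1) and A2), and they give the same output law. □

The following scaling lemma is of a known type (cf. [4,8]), and we include a proof of the form needed here. A matrix $M$ of size $h$ acts on $(\mathbb C^h)^N$ componentwise. For an operator $P$ on this space, $\operatorname{tr}_NP$ denotes the sum of its $N$ diagonal blocks.

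LEMMA 5. *Let $\mathcal X\subset(\mathbb C^h)^N$ be a subspace with $\dim(\mathcal X\cap V^N)<\gamma\dim V$ for every nonzero subspace $V\subset\mathbb C^h$. Then there is an invertible $M$ such that the orthogonal projector $P$ onto $M\mathcal X$ satisfies $\operatorname{tr}_NP\prec\gamma I$.*

*Proof.* Let $\theta_0$ be the largest ratio $\dim(\mathcal X\cap V^N)/\dim V$, and take $\theta_0<\theta<\gamma$. Let the columns of $U$ be a basis of $\mathcal X$, and put
$$
f(W)=\log\det\big(U^*(I_N\otimes W)U\big)-\theta\log\det W,\qquad 0\prec W\preceq I.
$$

We show that $f$ attains its minimum. Consider a sequence with $\det W\to0$. Denote the eigenvalues by $w_1\le\dots\le w_h$, and put $w_{h+1}=1$. Along a subsequence the orthonormal eigenvectors converge. Let $V_i$ be the span of the first $i$ limit vectors, and let $c_i=\dim(\mathcal X\cap V_i^N)\le\theta_0i$.

A basis of $\mathcal X$ adapted to these subspaces is block triangular in the limit coordinates. So $U$ has, in these coordinates, a nonzero maximal minor with $c_i-c_{i-1}$ rows belonging to the $i$th vector. By continuity and the Cauchy–Binet formula, eventually
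$$
\log\det\big(U^*(I_N\otimes W)U\big)\ge-C-\sum_ic_i\log\frac{w_{i+1}}{w_i}\ge-C+\theta_0\log\det W.
$$
Thus $f\to\infty$ along the subsequence, and a minimizer $W$ exists.

Put $M=W^{1/2}$. For $X\succeq0$ and small $s\ge0$, the matrix $M(I-sX)M$ is admissible. Differentiating $f$ at $s=0$ gives $\theta\operatorname{tr}X-\operatorname{tr}(X\operatorname{tr}_NP)\ge0$. Hence $\operatorname{tr}_NP\preceq\theta I$. □

LEMMA 6. *Let $b$ be as in A4), let $n,a,N,\lambda$ be as in Section 2, and put*
$$
\mathcal X=\{(D_tx)_{t<N}:x\in S\},\qquad \mathcal Y=\{(E_tv)_{t<N}:v\in S^\perp\}.
$$
*There are $\rho\in(0,1)$ and invertible $M,M'$ such that the orthogonal projectors $P$ onto $M\mathcal X$ and $P'$ onto $M'\mathcal Y$ satisfy*
$$
\operatorname{tr}_NP\preceq\rho^2\lambda I,\qquad \operatorname{tr}_NP'\succeq\rho^{-2}\lambda I. \tag{13}
$$

*Proof.* Since $b\le d$, we have $N>4p(d+q)^2$ and $\lambda>2pd$.

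Let $0\ne V\subset\mathbb C^{pb}$. Regard its annihilator as a space of polynomial rows of degree less than $b$. Let $\mathcal K$ be the common kernel of these rows in $\mathcal H$, and let $\kappa=\dim\mathcal K$. Then $S_b(\mathcal K)\subset V$, so A4) gives $\dim V\ge2(b+q)\kappa+1$. This also holds for $\kappa=0$.

Choose $m-\kappa$ of the rows that are independent on $\mathcal H$ over $\mathbb C(z)$. Their $N$ shifts give $(m-\kappa)N$ independent functionals on $S_{N+b-1}(\mathcal H)\cong\mathcal X$, all vanishing on $\mathcal X\cap V^N$. By (3),
$$
\dim(\mathcal X\cap V^N)\le\kappa N+m(b-1)+d<\kappa N+\lambda\le\lambda\dim V.
$$
Lemma 5 gives $M$ with $\operatorname{tr}_NP\prec\lambda I$.

Next let $0\ne W\subset\mathbb C^{pa}$. Regard it as a space of polynomial columns, with rational span $\mathcal V$. Put $r=\dim\mathcal V$ and now $\kappa=\dim(\mathcal H\cap\mathcal V)$. All minimal degrees of $\mathcal V$ are less than $a$. So (2) and (10) give
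$$
\dim W\le ar-\deg\mathcal V\le2(b+q)(r-\kappa)-1.
$$

A tuple $(w_t)$ lies in $\mathcal Y^\perp$ exactly when $\sum_tz^tw_t\in S$. Choose $r-\kappa$ vectors of $W$ that are independent modulo $\mathcal H$ over $\mathbb C(z)$. By (9), their shifts by $d\le t<N-d$ are independent modulo $S$. Hence the codimension of $\mathcal Y^\perp\cap W^N$ in $W^N$ is at least
$$
(r-\kappa)(N-2d)>(r-\kappa)N-\lambda\ge\lambda\dim W.
$$

Apply Lemma 5 to $\mathcal Y^\perp$ with $\gamma=N-\lambda$, obtaining $M_0$. Put $M'=(M_0^*)^{-1}$. Then $M'\mathcal Y=(M_0\mathcal Y^\perp)^\perp$, so $\operatorname{tr}_NP'\succ\lambda I$. The two strict inequalities give (13). □

## 4. Main Results

We measure the distance between two $p\times m$ FIR channels, of possibly different orders, by $\sum_i\|H_i-H_i'\|$.

THEOREM 1. *A3) holds if and only if all FIR channels in some neighborhood of $H$ are identifiable. For $q=0$, A3) holds if and only if $H$ itself is identifiable.*

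*Proof.* We first show that A3) implies identifiability. Suppose two models, with channel spaces $\mathcal H$ and $\mathcal H'$, have the same output law, and $\dim\mathcal H'\le m$. Realize them on one probability space with the same $\{y_t\}$. Take $n>4d+6pq+\deg\mathcal H'$.

Apply Lemma 2 to both models and pass to a subsequence on one sample path. We obtain $A+B=A'+B'$, where $B,B'\in\mathcal B$ and $A,A'$ have ranges $S_n(\mathcal H)$ and $S_n(\mathcal H')$. If $B\ne B'$, Lemma 3 gives $\operatorname{rank}A'>nm+\deg\mathcal H'$, contrary to (3). Hence $A=A'$ and $\mathcal H^\circ_{<n}=(\mathcal H')^\circ_{<n}$. These spaces contain minimal bases of the two annihilators, so $\mathcal H=\mathcal H'$.

Next, A3) is an open condition. Let $H^{(i)}\to H$, and let $\mathcal V^{(i)}$ violate A3) for $H^{(i)}$. We may assume that $\dim\mathcal V^{(i)}=r$ is constant. The vectors of $r\times r$ minors of their minimal bases have degree at most $qr$. After normalization, a subsequence converges to a nonzero polynomial vector $\omega$. It satisfies the Plücker relations, so it defines a space $\mathcal V$ of dimension $r$ and degree at most $qr$.

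At each point of the unit disk where $\omega(z)\ne0$, the subspaces $\mathcal V^{(i)}(z)\subset\mathbb C^p$ converge to $\mathcal V(z)$. The inequality
$$
\dim\big(\operatorname{ran}H^{(i)}(z)+\mathcal V^{(i)}(z)\big)\le m+r/2
$$
passes to the limit. Thus $\mathcal V$ violates A3) for $H$. This completes the proof of sufficiency.

Conversely, let $\mathcal V$ violate A3), and let $w_1,\dots,w_r$ be a minimal basis with degrees $d_1\le\dots\le d_r$. If $d_r\le q$, then $H$ is not identifiable by Lemma 4. This is always the case when $q=0$.

Otherwise $d_1<q<d_r$. Let $c$ be the leading coefficient of $w_r$. Choose a polynomial row $v$ with $vw_1=1$ and $vw_i=0$ for $i>1$. For $\eta\ne0$ put
$$
U_\eta=I+\eta z^{d_1+1}cv.
$$
This matrix is invertible over $\mathbb C(z)$, since $U_\eta(0)=I$. The space $U_\eta\mathcal V$ has the basis
$$
U_\eta w_1,\quad w_2,\ \dots,\ w_{r-1},\quad w_r-\eta^{-1}z^{d_r-d_1-1}U_\eta w_1,
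$$
whose degrees are at most $d_1+1,d_2,\dots,d_{r-1},d_r-1$. So $U_\eta\mathcal V$ violates A3) for $U_\eta H$, and it has a smaller value of $\sum_i\max(d_i-q,0)$. Moreover, $U_\eta H\to H$ as $\eta\to0$. Finitely many such steps lead to a channel, arbitrarily close to $H$, to which Lemma 4 applies. □

THEOREM 2. *Assume A1), A2) and $d\ge\max(1,\deg\mathcal H)$. If A4) holds, then almost surely, for all positive definite initial values, the algorithm (4)–(8) satisfies*
$$
\|Q_{k,l}-Q_l\|=O(\log k/\sqrt k),\qquad 0\le l\le d. \tag{14}
$$
*In particular, this holds under A3) if $q=0$ or $m=1$. The search version satisfies (14) a.s. under A3), for all $q$ and $m$.*

*Proof.* Fix a sample path on which Lemma 2 holds. The constants below may depend on it. By Lemma 1, A3) holds in every case.

We first prove (14) under the assumption that some candidate equals $B_k+o(\tau_k)$. Let $\nu=\dim S$, and let $\sigma_{\nu+1}$ denote the $(\nu+1)$th largest singular value. For matrices $c(I-\Pi)\preceq A\preceq C(I-\Pi)$ and for $B$ in a bounded subset of $\mathcal B$, there is $c'>0$ such that
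$$
\sigma_{\nu+1}(A-B)\ge c'\|B\|. \tag{15}
$$
Indeed, for small $B$ the left side is $\|\Pi B\Pi\|+O(\|B\|^2)$, uniformly in $A$, and $B\mapsto\Pi B\Pi$ is injective by Lemma 3. Away from $B=0$, (15) follows from the rank bound of Lemma 3 and compactness.

For large $k$, the assumed candidate leaves at most $\nu$ eigenvalues outside $[-\tau_k,\tau_k]$. Hence so does $\hat B_k$, and
$$
\sigma_{\nu+1}\big(A_k-(\hat B_k-B_k)\big)\le2\tau_k.
$$
By (15), $R_k-\hat B_k=A_k+O(\tau_k)$. This matrix has $\nu$ eigenvalues bounded away from zero, and all the others lie in $[-\tau_k,\tau_k]$. The perturbation bound for spectral projectors gives $\Pi_k=\Pi+O(\tau_k)$. By (9), the kernel of $J_l^*\Pi J_l$ is $\mathcal H_{<l+1}$. A second use of the same bound gives (14).

In the search version $B_k$ itself is eventually a candidate, so that case is proved. It remains to show that, for the $b$ of A4),
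$$
\hat B_k^{(b)}=B_k+O(\varepsilon_k). \tag{16}
$$
Since $\varepsilon_k=o(\tau_k)$, this supplies the required candidate.

Take $M,M',\rho$ from Lemma 6, write $\beta_k=\beta(B_k)$, and put
$$
\Theta_k=(-\beta_k,\ I),\qquad \Omega_k=\begin{pmatrix}I\\ \beta_k\end{pmatrix},
$$
$$
u_k=\|M\Theta_k\Gamma_k^{1/2}\|,\qquad w_k=\|\Gamma_k^{-1/2}\Omega_kM'^{-1}\|.
$$
The number $u_k$ measures the size of $\Gamma_k$ transverse to the graph of $\beta_k$. The number $w_k$ measures its degeneracy along this graph. We claim that
$$
u_k\le\rho u_{k-1}+C\varepsilon_k,\qquad w_k\le\rho w_{k-1}+C. \tag{17}
$$

Since $G_k\preceq I$, we have $\varepsilon_k^2I\preceq\Gamma_k\preceq CI$ for $k\ge1$. Together with $\beta_k-\beta_{k-1}=O(1/k)$, this gives
$$
\|M\Theta_k\Gamma_{k-1}^{1/2}\|\le u_{k-1}+C\varepsilon_k,\qquad
\|\Gamma_{k-1}^{-1/2}\Omega_kM'^{-1}\|\le w_{k-1}+C. \tag{18}
$$
By (5) and Lemma 2,
$$
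\Theta_k\Psi_{t,k}=D_tA_k+O(\varepsilon_k),\qquad
\Psi_{t,k}v=\Omega_kE_tv+O(\varepsilon_k\|v\|)\quad(v\in S^\perp). \tag{19}
$$

For the first inequality in (17), note that by (6) the block column with blocks $\Gamma_{k-1}^{-1/2}\Psi_{t,k}G_k^{1/2}$ is a contraction. By (18) and (19), the block column $X$ with blocks $X_t=MD_tA_kG_k^{1/2}$ therefore has norm at most $u_{k-1}+C\varepsilon_k$. Its columns lie in $M\mathcal X$, so $XX^*\preceq\|X\|^2P$. Taking $\operatorname{tr}_N$ and using (13),
$$
\sum_tX_tX_t^*\preceq\rho^2\lambda\|X\|^2I.
$$
By (7) and (19), $u_k\le\lambda^{-1/2}\|(X_0,\dots,X_{N-1})\|+C\varepsilon_k$. The first inequality follows.

For the second, define a norm on $S^\perp$ by $|v|^2=\sum_t\|M'E_tv\|^2$. From (6), (18) and (19),
$$
v^*G_k^{-1}v\le(w_{k-1}+C)^2|v|^2,\qquad v\in S^\perp. \tag{20}
$$
With this norm $S^\perp$ is isometric to $M'\mathcal Y$. Hence the map $(v_t)\mapsto\sum_tM'E_tv_t$ on $(S^\perp)^N$, multiplied by its adjoint, equals $\operatorname{tr}_NP'$. By (13), every unit vector $e\in\mathbb C^{pa}$ can thus be written as
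$$
e=\sum_tM'E_tv_t,\qquad v_t\in S^\perp,\qquad \sum_t|v_t|^2\le\rho^2/\lambda.
$$
Then (19) gives $\Omega_kM'^{-1}e=\sum_t\Psi_{t,k}v_t+O(\varepsilon_k)$. By (7), the block row with blocks $\lambda^{-1/2}\Gamma_k^{-1/2}\Psi_{t,k}G_k^{1/2}$ is a contraction, and $\|\Gamma_k^{-1/2}\|\le1/\varepsilon_k$. Using (20), we obtain
$$
\|\Gamma_k^{-1/2}\Omega_kM'^{-1}e\|\le\Big(\lambda\sum_tv_t^*G_k^{-1}v_t\Big)^{1/2}+C\le\rho w_{k-1}+C'.
$$
This proves (17).

Since $\rho<1$ and $\varepsilon_{k-1}/\varepsilon_k\to1$, we conclude that $u_k=O(\varepsilon_k)$ and $w_k=O(1)$. The first bound gives $\Gamma_k^{21}-\beta_k\Gamma_k^{11}=O(\varepsilon_k)$. The second gives $\Omega_k\Omega_k^*\preceq C\Gamma_k$, so $(\Gamma_k^{11})^{-1}$ is bounded. Therefore $\Gamma_k^{21}(\Gamma_k^{11})^{-1}=\beta_k+O(\varepsilon_k)$, and (16) follows. □

A property is called *generic* if it holds outside a proper algebraic subset of the coefficient space. We use the following fact from [14, Section 5]: for a generic polynomial matrix of given positive degree with more rows than columns, all the Sylvester matrices $T_n$ have full rank.

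THEOREM 3. *Let $1\le m<p$, $L\ge1$ and $q\ge0$. If (1) holds, then a generic $p\times m$ channel of order $L$ satisfies A4) with $b=L-2q-1$. It is therefore identifiable, and Theorem 2 applies without search. If (1) fails, then a generic channel of order $L$ is not identifiable.*

*Proof.* Put $b=L-2q-1$ and $\ell=L+b=2(b+q)+1$. Then (1) is equivalent to
$$
pb>2m(b+q)=m(\ell-1).
$$

Suppose that (1) holds. Then $p>2m$ and $b\ge1$. Let $Z=\ker T_b(H)\subset(\mathbb C^m)^\ell$. Lemma 7 in the Appendix shows that generically
$$
\dim(Z\cap U^\ell)<\dim U\quad\text{for every nonzero subspace }U\subset\mathbb C^m. \tag{21}
$$

Let $\mathcal K=H\mathcal U$ be a subspace of $\mathcal H$ of dimension $\kappa\ge1$, and put $U=S_1(\mathcal U)$. Then $S_\ell(\mathcal U)\subset U^\ell$. The equality in (3) gives $\dim S_\ell(\mathcal U)\ge(\ell-1)\kappa+\dim U$. Since $S_b(\mathcal K)=T_b(H)S_\ell(\mathcal U)$, it follows from (21) that
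$$
\dim S_b(\mathcal K)>(\ell-1)\kappa=2(b+q)\kappa.
$$
This is A4).

Now suppose that (1) fails. If $p\le2m$, apply Lemma 4 with $\mathcal V=\mathbb C(z)^p$. If $L\le q$, apply it with $\mathcal V=\mathcal H$.

In the remaining case, consider the map $(V,K)\mapsto VK$. Here $V$ is $p\times2m$ of degree at most $q$, and $K$ is $2m\times m$ of degree at most $L-q$. We show that its differential $\dot VK+V\dot K$ is onto at
$$
K=\begin{pmatrix}I\\ z^{L-q}I\end{pmatrix}
$$
and generic $V$.

The term $\dot VK$ produces every matrix supported in degrees $0,\dots,q$ and $L-q,\dots,L$. If $b\le0$, this is everything. If $b\ge1$, then $q\ge1$, and the $b$ remaining coefficients of $V\dot K$ are obtained by applying $T_b(V)$ to $\dot K_1,\dots,\dot K_{b+q}$. The matrix $T_b(V)$ has $pb$ rows and $2m(b+q)\ge pb$ columns, so it is generically onto.

By Chevalley's theorem, a generic $H$ therefore has a factorization $H=VK$. The span of $V$ contains $\mathcal H$ and has dimension at most $2m$. Lemma 4 completes the proof. □

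## 5. Concluding Remarks

For $q$-dependent noise with unknown statistics we have obtained: 1) an exact description of the interior of the set of identifiable channels; 2) the exact threshold (1) for generic channels; 3) a strongly consistent recursion which attains this threshold without knowing the number of inputs or the exact order. The results do not contain those of [5], where the stronger assumption on the noise permits two sensors and a much cheaper update.

Three questions remain. First, when $q\ge1$ and $m\ge2$, channels satisfying A3) but not A4) are covered only by the search version. Second, the competing channel in Lemma 4 may have higher order than $H$, and we have not determined whether knowledge of the exact order enlarges the range (1). Third, the positive results apply to real data without change, but the converse statements use complex models.

## Appendix

LEMMA 7. *Let $p>2m$, $L\ge1$, $b\ge1$, $\ell=L+b$ and $pb>m(\ell-1)$. Then (21) holds for a generic $H$ of order $L$.*

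*Proof.* Take $H$ with all Sylvester matrices of full rank. Then $c=\dim Z=\max(m\ell-pb,0)$ is less than $m$. Also $T_{b+1}(H)$ is injective, because $p(b+1)>m(\ell+1)$. If $c=0$ there is nothing to prove. So let $c>0$, in which case $T_b(H)$ is onto.

A $c$-dimensional subspace violates (21) when, for some $1\le j\le c$, it contains a $j$-dimensional subspace of $U^\ell$ with $\dim U=j$. For each $j$ these subspaces form a closed subvariety of the Grassmannian, of dimension at most
$$
j(m-j)+j(j\ell-j)+(c-j)(m\ell-c).
$$
The Grassmannian has dimension $c(m\ell-c)$, which is larger by
$$
j\big[(\ell-1)(m-j)-(c-j)\big]>0.
$$
It therefore suffices to show that the rational map $H\mapsto\ker T_b(H)$ has a surjective differential.

Identify $(\mathbb C^m)^\ell/Z$ with $\mathbb C^{pb}$ by means of $T_b(H)$. The differential is then $\dot H\mapsto-T_b(\dot H)|_Z$. Each row of $\dot H$ is an arbitrary linear functional on input segments of length $L+1$. So the differential is onto if the $cb$ segments of this length, taken from a basis of $Z$, are linearly independent.

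This is the case $s=b$ of the following assertion, for $1\le s\le b$: if $\zeta_0,\dots,\zeta_{s-1}\in Z$ and
$$
\sum_{t<s}\zeta_t(t+i)=0,\qquad 0\le i\le\ell-s, \tag{22}
$$
then all the $\zeta_t$ vanish. Here the sequences are indexed by $0,\dots,\ell-1$.

The case $s=1$ is trivial. For $s>1$ put
$$
\eta(i)=\sum_{t<s-1}\zeta_t(t+i),\qquad 0\le i\le\ell-s+1.
$$
Every segment of $\eta$ of length $L+1$ gives zero output. By (22), $\zeta_{s-1}(s-1+i)=-\eta(i)$ for $0\le i\le\ell-s$. Extend $\zeta_{s-1}$ by setting $\zeta_{s-1}(\ell)=-\eta(\ell-s+1)$. Its new last segment is a segment of $-\eta$, so the extended sequence lies in $\ker T_{b+1}(H)=0$. Hence $\zeta_{s-1}=0$ and $\eta=0$. The latter is (22) for $s-1$, and induction completes the proof. □
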